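# Some Defences Leak Less than Gaussian Noise: Quantifying the Unavoidable Membership Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who releases a mean can weaken Membership Inference (MI) attacks by giving up accuracy. This paper determines how much *any* mechanism can gain in this way, when the dimension is $\tau$ times the sample size and the squared error is $1/\rho$ times that of the empirical mean. We prove an area law: the trade-off function of the optimal attack encloses a weighted area of at least $\sqrt{\tau\rho}$. We then construct a linear-time mechanism that weights each record by its inner product with the added noise. On Gaussian data, it meets the area law with equality for an infinite-dimensional family of trade-off functions. It also gives the least error compatible with any prescribed trade-off function of finite relative entropy, up to a factor $1+O(1/\tau)$. Finally, for $\rho\le1/2$, the least possible advantage has order $\min\{\rho,\sqrt{\tau\rho/\log(1/\rho)}\}$, also beyond Gaussian data, and we find its sharp constant on both branches as $\rho\to0$. Gaussian noise and sub-sampling can both miss this optimum by an unbounded factor.

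## 1 INTRODUCTION

An MI attack uses a released statistic to decide whether a given record was in the input (Homer et al., 2008; Sankararaman et al., 2009). Azize and Basu (2025) study the optimal attack on the mean of $n$ records in dimension $d$, as $d/n\to\tau$. They call its advantage the *leakage* of the target and express it through the target's Mahalanobis distance. They also analyse two defences, Gaussian noise and sub-sampling. Their analysis leaves open what other defences could achieve.

> *At a given accuracy, how much leakage is unavoidable?*

Existing results point to Gaussian noise as the answer. Fingerprinting arguments show that its error has the optimal order when the attack is held to a small constant advantage, up to logarithms and the option of sub-sampling (Bun et al., 2014; Dwork et al., 2015). It minimises the mutual information with the sample up to constants (Feldman et al., 2026). Among additive noises in high dimension, it even has the optimal constant, under regularity or high-privacy conditions (Dong et al., 2021; Wei et al., 2026). Dong et al. give an explanation: in most directions, such noises all produce a Gaussian trade-off function.

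> *Can a defence change the shape of the trade-off function, and at what cost?*

**Our contributions** answer both questions.

1. *A lower bound for every mechanism.* Accuracy forces a weighted area under the trade-off function to be at least its value for Gaussian noise (Theorem 3.1).

2. *A mechanism that moves this area.* We let the weight of each record depend on the noise. On Gaussian data, this gives many exactly optimal defences at every $\tau$ (Theorem 4.2), and the price of a prescribed trade-off function (Theorem 5.1).

3. *The optimal leakage.* We determine it up to absolute constants, and sharply outside one crossover window (Theorem 5.2). The result covers all product distributions with bounded standardised fourth moments.

4. *The optimal protection at low false positive rates.* We find the least achievable ratio of true to false positive rates (Corollary 5.3). For both standard defences, this ratio is infinite.

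**Table 1:** Leading terms for Gaussian data and a typical target, as $\rho\to0$ and $\tau/\rho\to0$. The last row optimises each column separately.

| DEFENCE | LEAKAGE | LARGEST TPR/FPR |
|---|---|---|
| Gaussian noise | $\sqrt{\tau\rho/(2\pi)}$ | $\infty$ |
| Sub-sampling | $\sqrt{\tau\rho/(2\pi)}$ | $\infty$ |
| Optimal mechanism | $\sqrt{\tau\rho/(8\log(1/\rho))}$ | $1+\sqrt{\tau\rho/(2\log(1/\rho))}$ |

## 2 MEMBERSHIP INFERENCE UNDER AN ACCURACY CONSTRAINT

**Notations and the asymptotic regime.** We let $n,d\to\infty$ with $d/n\to\tau\in(0,\infty)$. Limits in other parameters are taken afterwards. The variables $S,S'$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. We write $|\cdot|$ for the Euclidean norm and $\|w\|^2=\mathbb E\,w(S)^2$.

### 2.1 Fixed-target Game

We use the game of Azize and Basu. Under $H_0$, the records $Z_1,\dots,Z_n$ are i.i.d. from $\mathcal D$. Under $H_1$, the record at a uniform position $j$ is replaced by a target $z^\star$. The adversary knows $\mathcal D$, $z^\star$ and the mechanism, and observes the output $Y$.

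The *trade-off function* $\mathrm{Pow}_n(\alpha)$ is the largest true positive rate (TPR) of a test with false positive rate (FPR) at most $\alpha$. The leakage is $\max_\alpha(\mathrm{Pow}_n(\alpha)-\alpha)$, which is the total variation (TV) distance between the two laws of $Y$.

**Assumptions on the data.** The curator knows the covariance, which we normalise to $I$, but not the mean $\mu$. We consider two classes.

- $\mathcal G$ consists of the distributions $\mathcal N(\mu,I)$.
- For fixed $\kappa\ge2$, $\mathcal P_\kappa$ consists of the distributions with covariance $I$ such that $N=Z-\mu$ satisfies $\mathrm{Var}(N^\top BN)\le\kappa\|B\|_F^2$ for every symmetric $B$.

The class $\mathcal P_\kappa$ contains $\mathcal G$, and every product distribution with unit variances and fourth central moments at most $\kappa+1$.

### 2.2 Performance Metrics of a Defence

On a given class, a sequence of mechanisms has *error* $R$, or *efficiency* $\rho=\tau/R$, if $\limsup_n\sup_{\mathcal D}\mathbb E|Y-\mu|^2\le R$ under $H_0$. It *respects* a concave function $f$ if
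$$\limsup_n\ \sup_{\mathcal D,\ z^\star\in\mathbb R^d,\ \alpha}\ \big(\mathrm{Pow}_n(\alpha)-f(\alpha)\big)\le0 .$$
This is a worst-target, asymptotic form of the privacy notion of Leemann et al. (2023). The mechanism *has leakage* $\xi$ if it respects $\alpha\mapsto\alpha+\xi$.

A *curve* is a continuous concave $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. It is the trade-off function for testing $S$ against the variable $T_f$ defined by $\Pr(T_f>t)=f(\Phi(-t))$. Its *area* and *relative entropy* are
$$A(f)=\int_{\mathbb R}\big(f(\Phi(t))-\Phi(t)\big)\,dt=\mathbb E\,T_f,\qquad \mathrm{KL}(f)=\int_0^1f'\log f' .$$

### 2.3 The Two Standard Defences

Take Gaussian data and a typical target, with $|z^\star-\mu|^2/n\to\tau$. At efficiency $\rho$, Gaussian noise has the curve $\Phi(\Phi^{-1}(\alpha)+\sqrt{\tau\rho})$ and leakage $2\Phi(\sqrt{\tau\rho}/2)-1$ (Azize and Basu, Theorem 4.1).

Averaging $\rho n$ random records also has efficiency $\rho$. With probability $1-\rho$ the target is unused and the output has its $H_0$ law. The leakage is therefore $\rho\,\big(2\Phi(\sqrt{\tau/\rho}/2)-1\big)$. This corrects their Theorem 4.2, whose formula can exceed $\rho$. Its proof multiplies coordinate-wise likelihood ratios, although all coordinates share one selection event.

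**Goal:** We seek the infimal error $R^\star(f,\tau)$ of mechanisms that respect $f$ on $\mathcal G$, and the infimal leakage $\xi^\star(\tau,\rho)$ of mechanisms with efficiency $\rho$.

## 3 UNAVOIDABLE LEAKAGE OF ACCURATE MECHANISMS

**Theorem 3.1 (Area law).** *Suppose that a mechanism has efficiency $\rho$ and respects a concave $f$ on $\mathcal G$. For $t_0<t_1$, put $p=\Phi(t_0)+\Phi(-t_1)$. Then*
$$\int_{t_0}^{t_1}\big(f(\Phi(t))-\Phi(t)\big)\,dt\ \ge\ \sqrt\tau\Big(\sqrt\rho-\sqrt{p+f(p)}\Big).\tag{1}$$
*In particular, if $f$ is a curve, then $A(f)\ge\sqrt{\tau\rho}$.*

*Proof Sketch.* Project the centred target on the direction of $Y-\mu$. For a non-member, this score is standard normal. For a member, accuracy forces its mean to be at least $\sqrt{\tau\rho}$. Gordon's inequality limits how much of this mean can come from the tails. See Appendix B.2.

Gaussian noise has area exactly $\sqrt{\tau\rho}$. Hence no defence lowers its curve at one false positive rate without raising it at another. The proof averages over $z^\star\sim\mathcal D$, so the bound also holds in the average-target game, and removing outliers cannot avoid it.

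**Connection to fingerprinting.** The bound on the mean is a form of the fingerprinting lemma (Bun et al., 2014; Dwork et al., 2015), proved with Stein's identity as in Kamath et al. (2019) and Cai et al. (2021). We normalise the score to retain the exact constant. For the tails, we use the Wasserstein bound of Montanari and Zhou (2022) on projections of a Gaussian cloud.

## 4 BEYOND ADDITIVE NOISE: REWEIGHTING BY THE NOISE

Let $\mathrm{dir}(x)=x/|x|$ if $|x|^2\ge d/2$, and $\mathrm{dir}(x)=0$ otherwise.

> **Algorithm 1: The reweighted mean**
>
> **Input:** Records $Z_1,\dots,Z_n$, numbers $\delta,\theta>0$, and a bounded Lipschitz $w:\mathbb R\to[0,\infty)$ with $\mathbb E\,w(S)=1$.
>
> 1. Choose $k=\lceil n^{9/10}\rceil$ *pilot* records uniformly at random, and let $c$ be their mean.
> 2. For the other $m=n-k$ records, set $U_i=\mathrm{dir}(Z_i-c)$.
> 3. With $w_1=\mathbb E[Sw(S)]$, define
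> $$V(g)=\frac{\sqrt d}{m}\sum_iw(\langle U_i,g\rangle)\,U_i-\frac{w_1}{\sqrt d}\,g .$$
> 4. Draw independent $G,G'\sim\mathcal N(0,I)$, and set $\sigma=\sqrt d/(\delta m)$.
> 5. **Return** $Y=c+V(G)+\sigma(G+\theta G')$.

The algorithm takes $O(nd)$ operations. The vector $G$ serves both as noise and as the source of the weights.

To see why this helps, take a target with direction $v$, and put $S=\langle v,G\rangle$. Its contribution turns $\sigma G$ into $\sigma(G+\delta w(S)v)$. Only one coordinate of the noise changes, and it changes by a function of itself. Through $w$, the curator thus chooses the one-dimensional problem that the adversary faces, for all targets at once. The proofs must control the weights of the other records, which also depend on $S$.

**Theorem 4.1 (Error of the reweighted mean).** *On $\mathcal P_\kappa$, Algorithm 1 has error*
$$R=\tau\|w\|^2+(1+\theta^2)\,\tau^2/\delta^2 .$$

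**Theorem 4.2 (Trade-off function and exact optimality).** *Suppose that $S+\delta w(S)$ has a density $\ell\phi$. Put $r=\tau/(\delta\sqrt R)$, and let $f_w$ be the trade-off function for testing $S$ against*
$$T=r\big(S+\delta w(S)\big)+\sqrt{1-r^2}\,S' .$$
*Then Algorithm 1 respects $f_w$ on $\mathcal G$. If $\ell$ is non-decreasing, it meets the area law with equality:*
$$R=R^\star(f_w,\tau)=\tau^2/A(f_w)^2 .$$

The choice $w\equiv1$ recovers the Gaussian curve. Appendix B.7 shows that every non-constant, non-decreasing likelihood ratio $\ell$ bounded away from $0$ and $\infty$ comes from some pair $(w,\delta)$.

**Theorem 4.3 (Leakage beyond Gaussian data).** *On $\mathcal P_\kappa$, Algorithm 1 has leakage*
$$\mathrm{TV}\big(S,\,S+\delta w(S)\big)+\frac{\delta^2\|w'\|}{\theta\sqrt{2\pi\tau}},$$
*even if the adversary is given the other $n-1$ records.*

*Proof Sketch.* A Hermite expansion shows that the average of $V(G)$ over the records is almost constant in $G$. This gives the error. The remaining dependence of the other weights on $S$ is hidden by $G'$, at the cost of the last term in Theorem 4.3. For Gaussian records, a small rotation of the dataset removes that cost. See Appendices B.3–B.6.

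**Connection to Dong et al. (2021).** Their central limit theorem concerns noise added to a fixed query. In Algorithm 1 the query depends on the noise, which is why non-Gaussian curves survive in high dimension.

## 5 OPTIMAL DEFENCES

**I. A prescribed trade-off function.** When $\tau$ is large compared with $\mathrm{KL}(f)$, the area is the only feature of $f$ that matters.

**Theorem 5.1 (Price of a trade-off function).** *For every $\tau>0$ and every curve with $0<\mathrm{KL}(f)<\infty$,*
$$\frac{\tau^2}{A(f)^2}\ \le\ R^\star(f,\tau)\ \le\ \frac{\tau^2}{A(f)^2}\Big(1+\frac{2\,\mathrm{KL}(f)}{\tau}\Big).$$

For example, the requirement $\mathrm{TPR}\le e^\varepsilon\,\mathrm{FPR}$ has $\mathrm{KL}(f)=\varepsilon$ and $A(f)=e^\varepsilon\phi(\Phi^{-1}(e^{-\varepsilon}))$. Neither standard defence meets it at any finite error.

**II. The leakage.** From now on, write $\Lambda=\log(1/\rho)$.

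**Theorem 5.2 (Optimal leakage).** *The following hold both on $\mathcal G$ and on $\mathcal P_\kappa$.*

*(a) For all $\tau>0$ and $\rho\le1/2$, up to absolute constant factors,*
$$\xi^\star(\tau,\rho)\asymp\min\big\{\rho,\sqrt{\tau\rho/\Lambda}\big\}.$$

*(b) Let $\rho\to0$, with $\tau$ allowed to vary. If $\tau/(\rho\Lambda)\to0$, then $\xi^\star\sim\sqrt{\tau\rho/(8\Lambda)}$. If $\tau/(\rho\Lambda)\to\infty$, then $\xi^\star\sim\rho$.*

*Proof Sketch.* Write $w=u/\phi$, where $u$ is a unimodal probability density. To first order, the leakage is $\delta\max u$, and reweighting costs $\tau\int u^2/\phi$ in error. Gaussian noise corresponds to $u=\phi$. A flat $u$ on $[-L,L]$ has leakage $\delta/(2L)$ and is affordable until $L\approx\sqrt{2\Lambda}$. Inequality (1) gives the converse. See Appendix B.8.

At a fixed error $R$, reaching leakage $\xi\to0$ therefore takes $n\sim d/(\xi\sqrt{8R\log(1/\xi)})$ records. Gaussian noise needs $n\sim d/(\xi\sqrt{2\pi R})$.

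**Connection to earlier bounds.** The upper bound $O(\sqrt{\tau\rho})$ for Gaussian noise also appears in Haghifam et al. (2025). The branch $\xi^\star\asymp\rho$ parallels the tracing bounds of Attias et al. (2024). The flat profile is suggested by the role of uniform noise in one-dimensional $(0,\delta)$-differential privacy (Geng and Viswanath, 2016).

**III. Low false positive rates.** A small advantage does not exclude confident identifications (Carlini et al., 2022). Let $\varepsilon^\star(\tau,\rho)$ be the infimal $\varepsilon$ such that a mechanism with efficiency $\rho$ respects $\alpha\mapsto(1+\varepsilon)\alpha$ on $\mathcal G$.

**Corollary 5.3 (Optimal ratio).** *If $\rho\to0$ with $\tau\le\rho\Lambda^2$, then $\varepsilon^\star\sim\sqrt{\tau\rho/(2\Lambda)}$.*

On the first branch of Theorem 5.2(b), protection at every false positive rate thus costs at most a factor $2+o(1)$ in leakage.

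## 6 CONCLUSION & FUTURE WORK

Accuracy imposes a minimum area under the trade-off function, and reweighting by the noise lets the curator choose where that area lies. This determines how far the two standard defences can be improved.

Three questions remain. First, in the window $\tau\asymp\rho\Lambda$, our bounds on $\xi^\star$ match only up to a constant. Second, our results on whole curves assume Gaussian data, and only the leakage results extend to $\mathcal P_\kappa$. Third, our guarantees assume i.i.d. records and a known covariance. We do not know whether their constants can be attained under worst-case differential privacy.

## A OUTLINE OF THE APPENDIX

Appendix B.1 collects Gaussian tools, and B.2 proves the area law. Appendices B.3–B.6 analyse Algorithm 1. Appendices B.7–B.9 prove the results of Section 5.

## B PROOFS

### B.1 Background on Gaussian Measures

Let $\mathcal W_2$ denote the quadratic Wasserstein distance. We use four classical facts.

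*Gaussian shifts.* We have $\mathrm{TV}(G,G+a)\le|a|/\sqrt{2\pi}$. If $a$ is random and independent of $G$, with an independent copy $a'$, then $\chi^2(G+a\,\|\,G)=\mathbb E\,e^{\langle a,a'\rangle}-1$.

*Mehler's identity.* For unit vectors $x,y$, the orthonormal Hermite polynomials satisfy $\mathbb E[\mathrm{He}_i(\langle x,G\rangle)\,\mathrm{He}_l(\langle y,G\rangle)]=\mathbf 1_{i=l}\langle x,y\rangle^l$.

*Talagrand's inequality (1996).* Every real random variable $T$ satisfies $\mathcal W_2(T,S)^2\le2\,\mathrm{KL}(T\,\|\,S)$.

*Gordon's inequality (1985).* Let $(X_{ij})$ and $(X'_{ij})$ be finite centred Gaussian arrays. Suppose that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EX'_{ij}X'_{i'j'}$, with equality when $i=i'$. Then, for all constants $a_{ij}$,
$$\mathbb E\min_i\max_j(X_{ij}+a_{ij})\ge\mathbb E\min_i\max_j(X'_{ij}+a_{ij}).$$

The next lemma is the bound of Montanari and Zhou (2022), which we reprove in the form that we need.

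**Lemma B.1.** *Let $\mathbf N$ be an $n\times d$ standard Gaussian matrix, and let $P_x$ be the empirical law of the entries of $\mathbf Nx$. Then $\limsup\mathbb E\sup_{|x|=1}\mathcal W_2(P_x,S)^2\le\tau$.*

*Proof.* For $q\in\mathbb R^n$, let $F(q)$ be $\sqrt n$ times the $\mathcal W_2$ distance from the empirical law of $q$ to $\mathcal N(0,1)$. This function is 1-Lipschitz. Apply Gordon's inequality with indices $i=(x,q)$ and $j=y$, where $x,y$ are unit vectors, to
$$X=\langle y,\mathbf Nx\rangle+S,\qquad X'=\langle y,g\rangle+\langle x,g'\rangle,\qquad a=-\langle y,q\rangle-F(q).$$
Here $g,g'$ are independent standard Gaussian vectors. The covariances differ by $(1-\langle x,x'\rangle)(1-\langle y,y'\rangle)$, as required. Pass to dense index sets by monotone convergence, first in $j$ and then in $i$.

Since $\inf_q(|z-q|-F(q))=-F(z)$, we obtain
$$\mathbb E\sup_xF(\mathbf Nx)\le\mathbb EF(g)+\sqrt d.$$
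Empirical measures converge in $\mathcal W_2$ in mean, so $\mathbb EF(g)=o(\sqrt n)$. The supremum is 1-Lipschitz in $\mathbf N$, so its variance is at most $1$ by the Gaussian Poincaré inequality. ∎

### B.2 Proof of Theorem 3.1

Draw $\mu\sim\mathcal N(0,I)$, then i.i.d. records from $\mathcal N(\mu,I)$, and a uniform index $j$. Put $e=(Y-\mu)/|Y-\mu|$ and $T_n=\langle Z_j-\mu,e\rangle$.

**Step 1: Using the trade-off function.** For a Borel set $E$, consider the attack that reports membership when $\langle z^\star-\mu,e\rangle\in E$. Average over $\mu$ and $z^\star\sim\mathcal N(\mu,I)$. The score has the law of $S$ under $H_0$ and that of $T_n$ under $H_1$. By concavity of $f$, uniformly in $E$,
$$\Pr(T_n\in E)\le f(\Pr(S\in E))+o(1).\tag{2}$$

**Step 2: Using the accuracy.** Let $\bar Z$ be the empirical mean and $\tilde\mu=n\bar Z/(n+1)$. Given the records and $Y$, the vector $\tilde\mu-\mu$ is $\mathcal N(0,I/(n+1))$. In particular, $Y\ne\mu$ almost surely. The field $x/|x|$ has divergence $(d-1)/|x|$. Stein's identity and Jensen's inequality give
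$$\mathbb E\langle\tilde\mu-\mu,e\rangle=\frac{d-1}{n+1}\,\mathbb E\frac1{|Y-\mu|}\ge\frac{d-1}{n+1}\big(\mathbb E|Y-\mu|^2\big)^{-1/2}.$$
Also, $\mathbb E|\bar Z-\tilde\mu|^2=d/(n(n+1))\to0$. Hence $\mathbb ET_n=\mathbb E\langle\bar Z-\mu,e\rangle\ge\sqrt{\tau\rho}-o(1)$.

**Step 3: Controlling the tails.** The law of $T_n$ is the average of $P_e$, for the matrix with rows $Z_i-\mu$. By Lemma B.1 and convexity of $\mathcal W_2^2$, there is a coupling with $\mathbb E(T_n-S)^2\le\tau+o(1)$.

Let $\chi$ be clipping to $[-t_1,-t_0]$. By (2),
$$\mathbb E\chi(T_n)-\mathbb E\chi(S)=\int_{t_0}^{t_1}\big(\Pr(T_n>-t)-\Phi(t)\big)dt\le\int_{t_0}^{t_1}\big(f(\Phi(t))-\Phi(t)\big)dt+o(1).$$
The function $x-\chi(x)$ is 1-Lipschitz and vanishes on the interval. By (2), the probability that $S$ or $T_n$ leaves the interval is at most $p+f(p)+o(1)$. By Cauchy–Schwarz, this function contributes at most $\sqrt{\tau(p+f(p))}+o(1)$ to $\mathbb ET_n-\mathbb ES$.

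Together with Step 2, this proves (1). For a curve, let $t_0\to-\infty$ and $t_1\to\infty$. ∎

### B.3 Three Technical Lemmas on Algorithm 1

In B.3–B.6, all estimates depend only on $n,d,\kappa,w,\delta,\theta$. They are therefore uniform in the distribution and the target. Put $b=\mu-c$ and $v=\mathrm{dir}(z^\star-c)$.

**Lemma B.2 (The pilot).** *For i.i.d. pilot records, $\mathbb E|b|^4=O(d^{1/5})$ and $\Pr(|b|>d^{1/10})=O(d^{-6/5})$. With probability $1-o(1)$,*
$$1\le|b|\le d^{1/10}\qquad\text{and}\qquad|\langle b,v\rangle|\le d^{-1/4}.\tag{3}$$

*Proof.* We have $\mathbb E|b|^2=d/k\asymp d^{1/10}$. The terms $|N_i|^2$ and $\langle N_i,N_l\rangle$, $i<l$, in the expansion of $|b|^2$ are uncorrelated. Thus $\mathrm{Var}|b|^2\le(\kappa+2)d/k^2=O(d^{-4/5})$. This and Chebyshev's inequality give the claims about $|b|$.

Let $y=z^\star-\mu$. If $v\ne0$ and $|b|\le d^{1/10}$, then $|y+b|\ge\sqrt{d/2}$ and $0<|y|\le2|y+b|$. Hence
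$$|\langle b,v\rangle|\le2|\langle b,y/|y|\rangle|+|b|^2\sqrt{2/d}.$$
The first term has second moment $4/k$, and the second is $O(d^{-3/10})$. ∎

Now fix $b$ with $|b|\le d^{1/10}$. Let $X=N+b$, $U=\mathrm{dir}(X)$ and $\Sigma=d\,\mathbb EUU^\top$. In statements involving $v$, assume that $|v|=1$ and $|\langle b,v\rangle|\le d^{-1/4}$, and put $\beta=\langle U,v\rangle$. Primes on random variables denote independent copies.

**Lemma B.3 (Moments).**

1. $\Pr(U=0)\to0$, $\ |\sqrt d\,\mathbb EU-b|\to0$, *and* $\|\Sigma-I-bb^\top\|_{\rm op}\to0$.
2. $\mathbb E\langle U,U'\rangle^4=O(d^{-8/5})$ *and* $\mathbb E\beta^4=O(d^{-2})$.
3. $d\,\|\mathbb E\beta UU^\top\|_F\to0$.

*Proof.* Write $\sqrt d\,U=qX$. Then $0\le q\le\sqrt2$ and $|q-1|\le2\big||X|^2/d-1\big|$. Taking $B=I$ in the definition of $\mathcal P_\kappa$ gives $\|q^l-1\|_{L^2}=O(d^{-1/2})$ for $l=1,2,3$. Taking $B=xx^\top$ for a unit vector $x$ gives
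$$\|\langle X,x\rangle\|_{L^4}\le(1+\kappa)^{1/4}+|\langle b,x\rangle|.$$
This is $O(d^{1/10})$ in general and $O(1)$ for $x=v$. Part 2 follows.

For part 1, note that $q=0$ when $U=0$. By Hölder's inequality, uniformly in unit vectors $x,y$,
$$\mathbb E(q-1)\langle X,x\rangle=O(d^{-2/5}),\qquad\mathbb E(q^2-1)\langle X,x\rangle\langle X,y\rangle=O(d^{-3/10}).$$

For part 3, take a symmetric $B$ with $\|B\|_F=1$. Then
$$d\,\mathbb E[\beta\,U^\top BU]=d^{-1/2}\,\mathbb E\big[q^3\langle X,v\rangle(X^\top BX-\mathrm{tr}B)\big]+d^{-1/2}\,\mathrm{tr}B\ \mathbb E\big[q^3\langle X,v\rangle\big].$$
The first term tends to zero because $\|X^\top BX-\mathrm{tr}B\|_{L^2}\le\sqrt\kappa+2|b|+|b|^2=O(d^{1/5})$. The second does because $|\mathrm{tr}B|\le\sqrt d$ and $|\mathbb Eq^3\langle X,v\rangle|\le d^{-1/4}+O(d^{-1/2})$. ∎

Fix a bounded Borel version of the derivative $w'$, and define
$$\bar V(g)=\sqrt d\,\mathbb E_U[w(\langle U,g\rangle)U]-w_1g/\sqrt d,\qquad J(g)=d\,\mathbb E_U[w'(\langle U,g\rangle)\beta U]-w_1v.$$
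Then $\bar V$ is the mean of $V$ over the records, and
$$\bar V(g+av)-\bar V(g)=d^{-1/2}\int_0^aJ(g+tv)\,dt.\tag{4}$$

**Lemma B.4 (Averaging over the records).** $\mathbb E|\bar V(G)-b|^2\to0$ *and* $\mathbb E|J(G)|^2\to0$.

*Proof.* Let $h$ be bounded, with Hermite coefficients $h_l$, and let $\omega$ be a bounded scalar function of $U$. Then
$$\mathbb E_U[h(\langle U,G\rangle)\,\omega U]=h_0\,\mathbb E[\omega U]+h_1\,\mathbb E[\omega UU^\top]\,G+\text{remainder}.$$
By Mehler's identity, the remainder has second moment
$$\sum_{l\ge2}h_l^2\,\mathbb E\big[\omega\omega'\langle U,U'\rangle^{l+1}\big]\le\|h\|^2\,\|\omega\|_{L^4}^2\,\|\langle U,U'\rangle\|_{L^4}^3.$$
We use $(h,\omega)=(w,\sqrt d)$ and $(h,\omega)=(w',d\beta)$. In both cases, Lemma B.3(2) bounds this by $O(d\cdot d^{-6/5})$. Since $\mathbb Ew(S)=1$ and $\mathbb Ew'(S)=w_1$, up to these remainders we have
$$\bar V(G)-b=(\sqrt d\,\mathbb EU-b)+w_1(\Sigma-I)G/\sqrt d,$$
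$$J(G)=w_1(\Sigma-I)v+\mathbb E[Sw'(S)]\;d\,\mathbb E[\beta UU^\top]\,G.$$
By Lemma B.3(1), $\|\Sigma-I\|_F=o(\sqrt d)$ and $|(\Sigma-I)v|\le|b|\,|\langle b,v\rangle|+o(1)\to0$. With Lemma B.3(3), every term tends to zero in $L^2$. ∎

### B.4 Proof of Theorem 4.1

Condition on a pilot with $|b|\le d^{1/10}$, and write
$$Y-\mu=\big(V(G)-\bar V(G)\big)+\big(\bar V(G)-b\big)+\sigma(G+\theta G').$$
The first term is centred given $(G,G')$, and its second moment is at most $(d/m)\|w\|^2$. The second tends to zero in $L^2$ by Lemma B.4. The third has second moment $(1+\theta^2)d^2/(\delta m)^2$. The conditional error is therefore at most $R+o(1)$.

For any other pilot, the conditional error is $O(d+|b|^2)$. By Lemma B.2 and Cauchy–Schwarz, these pilots contribute $o(1)$. ∎

### B.5 Proof of Theorem 4.3

**Step 1: Rewriting the game.** Reveal the position $j$ and the pilot. With probability $1-o(1)$, the pilot excludes $j$ and satisfies (3). On this event, the revealed information has the same law under both hypotheses. By concavity, it suffices to bound the conditional trade-off function.

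Let $W$ be $V$ without the term of record $j$. Define
$$Y^\circ(g)=c+W(g)+\sigma(g+\theta G'),\qquad\tilde G=G+\delta w(\langle v,G\rangle)v,\qquad\Delta=W(\tilde G)-W(G).$$
Under $H_1$, we have $Y=Y^\circ(\tilde G)-\Delta$.

Under $H_0$, we have $Y=Y^\circ(G)+\sigma\delta w(\langle U_j,G\rangle)U_j$. Given $G$ and the other records, the last term amounts to a bounded random shift of $G'$. Its $\chi^2$ divergence is $O(\mathbb E|\langle U,U'\rangle|)=o(1)$. Thus $Y$ is within $o(1)$ of $Y^\circ(G)$ in TV, jointly with the other records.

If $v=0$, it follows that the leakage is $o(1)$. Assume from now on that $|v|=1$.

**Step 2: Reducing to the size of $\Delta$.** Given the other records, data processing gives
$$\mathrm{TV}\big(Y^\circ(G),Y^\circ(\tilde G)\big)\le\mathrm{TV}\big(S,S+\delta w(S)\big).$$
Given $G$ as well, removing $\Delta$ shifts $G'$ by $\Delta/(\theta\sigma)$. This costs at most $\mathbb E|\Delta|/(\theta\sigma\sqrt{2\pi})$ in TV. Since $\sigma\sqrt m\to\sqrt\tau/\delta$, it remains to prove that
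$$\limsup\sqrt m\,\mathbb E|\Delta|\le\delta\|w'\|.\tag{5}$$

**Step 3: The conditional mean of $\Delta$.** By (4),
$$\big|\mathbb E[\Delta\mid G]\big|\le d^{-1/2}\int_0^{\delta\sup w}|J(G+tv)|\,dt+O(1/m).$$
The last term accounts for the omitted record, whose mean increment is $O(\sqrt d\,\mathbb E|\beta|/m)$. A change of measure and Cauchy–Schwarz give $\mathbb E|J(G+tv)|\le e^{t^2/2}(\mathbb E|J(G)|^2)^{1/2}$. By Lemma B.4, the conditional mean contributes $o(m^{-1/2})$.

**Step 4: The fluctuations of $\Delta$.** Condition on $\langle v,G\rangle=s$, and put $a=\delta w(s)$. For a unit vector $U$, the variable $\langle U,G\rangle$ then has the law of $\beta s+\sqrt{1-\beta^2}\,S'$. The records are independent given $G$, so
$$\mathbb E\Big[\big|\Delta-\mathbb E[\Delta\mid G]\big|^2\ \Big|\ s\Big]\le\frac{a^2}m\,\mathbb E\Big[d\beta^2\int_0^1w'\big(\beta(s+ta)+\sqrt{1-\beta^2}\,S'\big)^2dt\Big].$$
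The mean of the integral over $S'$ is bounded. It tends to $\|w'\|^2$ as $\beta\to0$, because the Gaussian laws involved converge in TV. By Lemma B.3, $\beta\to0$ in probability, $d\beta^2$ is bounded in $L^2$, and $\mathbb E\,d\beta^2\to1$.

The right side is therefore $(a^2\|w'\|^2+o(1))/m$, and it is $O(1/m)$ uniformly in $s$. Take square roots and integrate over $s$ by dominated convergence. Since $\mathbb Ew(S)=1$, this gives (5). ∎

### B.6 Proof of Theorem 4.2

We keep Step 1 of B.5. The other records are now Gaussian and hidden from the adversary.

**Step 1: Concentration.** Put $\Psi=W(G)-b$. We claim that, in probability,
$$|\Psi|^2\to\tau\|w\|^2,\qquad\langle\Psi,x\rangle\to0\ \text{ for any unit vector }x\text{ determined by }(G,G').\tag{6}$$
By Lemma B.4, $\Psi=\sum_i\zeta_i+o_P(1)$, where $\zeta_i$ is $(\sqrt d/m)\,w(\langle U_i,G\rangle)U_i$ minus its mean given $G$. Given $(G,G')$, these vectors are i.i.d., with covariance at most $O(1/m)\,\mathbb EUU^\top$. Moreover, $\|\mathbb EUU^\top\|_F^2=\mathbb E\langle U,U'\rangle^2\to0$. Hence $\sum_i\langle\zeta_i,x\rangle$ and $\sum_{i\ne l}\langle\zeta_i,\zeta_l\rangle$ tend to zero in $L^2$.

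Each $|\zeta_i|^2$ is $O(1/m)$. By Chebyshev's inequality,
$$\sum_i|\zeta_i|^2=\tau\,\mathbb E_U\big[w(\langle U,G\rangle)^2|U|^2\big]-\tau\,\big|\mathbb E_U[w(\langle U,G\rangle)U]\big|^2+o_P(1).$$
The mean of the first term tends to $\tau\|w\|^2$. Its variance is $O(\mathbb E|\langle U,U'\rangle|)$ by Mehler's identity. The second term is itself $O(\mathbb E|\langle U,U'\rangle|)$. This proves (6).

**Step 2: Removing $\Delta$ by a rotation.** Let $P$ project on the span of $G$ and $v$. Let $\mathsf O$ be the rotation of this plane, extended by the identity, such that $\tilde G=\lambda\mathsf OG$ with $\lambda=|\tilde G|/|G|$. Both $|\tilde G-G|$ and $|\tilde G|^2-|G|^2$ are $O_P(1)$. With (3), this gives
$$\|\mathsf O-I\|_{\rm op}=O_P(d^{-1/2}),\qquad|\lambda G-G|=O_P(d^{-1/2}),\qquad|Pb|=o_P(1).$$

Given $G$, replace every $X_i=Z_i-c\sim\mathcal N(b,I)$ by $\mathsf OX_i$. This changes their joint law by at most $\sqrt m\,|\mathsf Ob-b|=o_P(1)$ in TV. The rotated records turn $W(\tilde G)$ into $\mathsf OW(\lambda G)$, and
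$$|\mathsf OW(\lambda G)-W(G)|\le|W(\lambda G)-W(G)|+\|\mathsf O-I\|_{\rm op}\,|PW(G)|.$$
The last term is $o_P(d^{-1/2})$ by (6).

For the first term, a standard Gaussian $m\times d$ matrix has operator norm $O_P(\sqrt d)$. So the matrix $\mathbf U$ with rows $U_i$ has operator norm $O_P(1+|b|)$. The Lipschitz constant of $W$ is then $O\big(d^{-1/2}(1+\|\mathbf U\|_{\rm op}^2)\big)=O_P(d^{-3/10})$. Hence the first term is also $o_P(d^{-1/2})$.

Since $\sigma\asymp d^{-1/2}$, the noise $G'$ absorbs this difference at a TV cost of $o(1)$. Under $H_1$, the output $Y$ is therefore within $o(1)$ of $Y^\circ(\tilde G)$ in TV.

**Step 3: The likelihood ratio.** The likelihood ratio of $Y^\circ(\tilde G)$ against $Y^\circ(G)$ is
$$\ell_n=\mathbb E\big[\ell(\langle v,G\rangle)\mid Y^\circ(G)\big].$$
That of $T$ against $S$ is $\bar\ell(t)=\mathbb E\,\ell(rt+\sqrt{1-r^2}\,S')$. We show that $\ell_n$ converges in law to $\bar\ell(S)$. Both operations on $\ell$ are $L^1$ contractions, so we may assume that $\ell$ is bounded and Lipschitz.

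Let $Q$ project on $b^\perp$. By (3), $|v-Qv|\le d^{-1/4}$. Put $\Gamma=Q(Y^\circ(G)-\mu)$ and $e=\Gamma/|\Gamma|$. By (6), $|\Gamma|^2\to R$ and $\langle G,\Gamma\rangle/\sqrt d\to\tau/\delta$ in probability. Thus $\langle G,e\rangle/\sqrt d\to r$.

The joint law of $G$ and $Y^\circ(G)-c$ is invariant under rotations that fix $b$. This has two consequences.

- The vector $e$ is uniform on the unit sphere of $b^\perp$. So $t_n=\sqrt d\,\langle v,e\rangle$ converges in law to $S$.
- Given $Y^\circ(G)$, $\langle G,e\rangle$ and $|QG|$, the part of $G$ orthogonal to $b$ and $e$ is uniform on a sphere. Its squared radius is $d(1-r^2+o_P(1))$.

The conditional law of $\langle Qv,G\rangle$ is therefore within $o_P(1)$ of $\mathcal N(rt_n,1-r^2)$ in the bounded Lipschitz metric. Since $t_n$ is a function of $Y^\circ(G)$, we get $\ell_n-\bar\ell(t_n)\to0$ in $L^1$, as required.

**Step 4: Concluding.** The likelihood ratios $\ell_n$ and $\bar\ell(S)$ are non-negative with mean one. Convergence in law thus implies $L^1$ convergence of their quantile functions. By the Neyman–Pearson lemma, the power at level $\alpha$ is the integral of that quantile function over $[1-\alpha,1]$. So the trade-off functions converge uniformly to $f_w$.

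If $\ell$ is non-decreasing, so is $\bar\ell$. Threshold tests are then optimal, and $T$ has the law of $T_{f_w}$. Hence $A(f_w)=\mathbb ET=r\delta=\tau/\sqrt R$. Theorem 3.1 shows that no smaller error is possible. ∎

### B.7 Proof of Theorem 5.1

The lower bound is Theorem 3.1. For the upper bound, define $h\ge0$ by
$$f\big(\Phi(-s-h(s))\big)=\Phi(-s).$$
Then $s\mapsto s+h(s)$ is the monotone transport from $S$ to $T_f$. Hence $\mathbb Eh(S)=A(f)$, and Talagrand's inequality gives $\|h\|^2\le2\,\mathrm{KL}(f)$.

**Step 1: Curves with slopes in $[1/K,K]$.** The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. So $\mathcal I(x)\ge x(1-x)/2$, and $\mathcal I(x)/x$ is non-increasing. With $p=\Phi(-s-h(s))$, we obtain
$$h(s)=\int_p^{f(p)}\frac{dx}{\mathcal I(x)}\le4\log K,\qquad 1+h'(s)=\frac{\mathcal I(f(p))}{f'(p)\,\mathcal I(p)}\in[0,K^2]\quad\text{a.e.}$$
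Thus $h$ is bounded and Lipschitz.

Run Algorithm 1 with $\delta=A(f)$ and $w=h/\delta$. Data processing gives $f_w\le f$, so the mechanism respects $f$ by Theorem 4.2. By Theorem 4.1, its error is
$$\frac{\tau\|h\|^2+(1+\theta^2)\tau^2}{A(f)^2}.$$

**Step 2: General curves.** Apply Step 1 to
$$f_K(\alpha)=(1-1/K)\min\{f(\alpha),K\alpha\}+\alpha/K.$$
We have $\alpha\le f_K(\alpha)\le f(\alpha)$, so the corresponding transport satisfies $0\le h_K\le h$. Also $A(f_K)\to A(f)$ by dominated convergence. Let $K\to\infty$ and $\theta\to0$. ∎

### B.8 Proof of Theorem 5.2

Since $\mathcal G\subset\mathcal P_\kappa$, we prove the upper bounds on $\mathcal P_\kappa$ and the lower bounds on $\mathcal G$.

**Step 1: A flat profile.** For $L\ge2$, take
$$u(t)=\frac{\min\{1,(L-|t|)_+\}}{2L-1},\qquad w=u/\phi.$$
Then $\int u=1$ and $\int|u'|=2/(2L-1)$. The functions $w$, $|tw|$ and $|w'|$ vanish outside $[-L,L]$ and are at most $1/\phi(t)$. Hence $\|w\|^2$ and $\|w'\|^2$ are at most $2L/\phi(L)$.

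Suppose that $\delta\le\phi(L)/2$. Then $t\mapsto t+\delta w(t)$ is an increasing bijection, and a change of variables gives
$$2\,\mathrm{TV}(S,S+\delta w(S))=\int\phi\,\big|e^{-x}(1+\delta w')-1\big|\,dt,\qquad x=\delta tw+\delta^2w^2/2.$$
On $[-L,L]$, put $y=\delta/\phi(t)\le1/2$. Then $|x|\le5y/4$ and $|e^{-x}-1+x|\le x^2$. So the expression inside the absolute value is within $5y^2$ of $\delta(w'-tw)=\delta u'/\phi$. Therefore
$$\mathrm{TV}(S,S+\delta w(S))\le\frac\delta{2L-1}+\frac{5\delta^2L}{\phi(L)}.\tag{7}$$

**Step 2: Upper bounds.** Let $\rho\to0$ with $\tau\le\rho\Lambda^2$. Choose
$$\phi(L)=\rho\Lambda^4,\qquad\theta^2=1/\Lambda,\qquad\delta^2=\tau\rho\,(1+2/\Lambda).$$
Then $L\sim\sqrt{2\Lambda}$ and $\delta/\phi(L)\le2\Lambda^{-3}$. By Theorem 4.1, for small $\rho$,
$$\frac{\rho R}\tau\le\frac{2L}{\Lambda^4}+\frac{\Lambda+1}{\Lambda+2}\le1,$$
so the mechanism has efficiency $\rho$. The last term of (7) is $O(\delta\Lambda^{-5/2})$, and the last term in Theorem 4.3 is $O(\delta\Lambda^{-5/4})$. Both are $o(\delta/L)$.

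Sub-sampling always has leakage $\rho$, and $\rho\le\sqrt{\tau\rho/(8\Lambda)}$ when $\tau>\rho\Lambda^2$ and $\Lambda\ge8$. Hence, uniformly in $\tau$,
$$\xi^\star\le\min\Big\{\rho,\ (1+o(1))\sqrt{\tau\rho/(8\Lambda)}\Big\}.\tag{8}$$

If $\rho\le1/2$ is bounded below by an absolute constant, take $w\equiv1$, $\theta=1$ and $\delta^2=4\tau\rho$. The error is at most $\tau/\rho$, and the leakage is at most $\sqrt{\tau\rho}$. With sub-sampling and (8), this proves the upper bound in (a).

**Step 3: Lower bounds.** Apply (1) to $f(\alpha)=\alpha+\xi$ on $[-L,L]$, and let $\xi$ decrease to $\xi^\star$. For every $L>0$,
$$2L\,\xi^\star\ge\sqrt\tau\Big(\sqrt\rho-\sqrt{4\Phi(-L)+\xi^\star}\Big).$$
For (a), take $L^2=2\log(8/\rho)\le8\Lambda$, so that $4\Phi(-L)\le\rho/4$. Then either $\xi^\star\ge\rho/4$ or $2L\xi^\star\ge(1-2^{-1/2})\sqrt{\tau\rho}$.

For (b), take $L^2=2\Lambda$, so that $\Phi(-L)=o(\rho)$. With $x=\xi^\star/\rho\le1$, the inequality reads
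$$x\sqrt{8\rho\Lambda/\tau}\ \ge\ 1-\sqrt{x+o(1)}.$$
If $\tau/(\rho\Lambda)\to0$, then $x\to0$ by (8), and this lower bound matches (8). If $\tau/(\rho\Lambda)\to\infty$, the left side tends to zero, so $x\to1$. ∎

### B.9 Proof of Corollary 5.3

We use $L\le\int_{-\infty}^L\Phi\le L+1$ for $L\ge0$.

For the upper bound, put $p=\rho\Lambda^2$ and define $L$ by $\Phi(-L)=p$, so that $L\sim\sqrt{2\Lambda}$. Set $\varepsilon=(1+1/\Lambda)\sqrt{\tau\rho}/L$. For small $\rho$, we have $\varepsilon\le p$.

Let $f$ be the curve that has slope $1+\varepsilon$ on $[0,1-p]$ and is affine on $[1-p,1]$. Then $f(\alpha)\le(1+\varepsilon)\alpha$, and
$$A(f)\ge\varepsilon L,\qquad\mathrm{KL}(f)\le\int_0^1(f'-1)^2\le\varepsilon^2/p.$$
For small $\rho$, Theorem 5.1 gives
$$R^\star(f,\tau)\le\frac\tau\rho\Big[(1+1/\Lambda)^{-2}+\frac2{\Lambda^2L^2}\Big]<\frac\tau\rho.$$
Thus $\varepsilon^\star\le\varepsilon$.

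For the lower bound, apply (1) to $\alpha\mapsto(1+\varepsilon)\alpha$ with $t_1=\sqrt{2\Lambda}$. Let $t_0\to-\infty$, and let $\varepsilon$ decrease to $\varepsilon^\star\le1$. This gives
$$\varepsilon^\star\big(\sqrt{2\Lambda}+1\big)\ge\sqrt\tau\Big(\sqrt\rho-\sqrt{3\Phi(-\sqrt{2\Lambda})}\Big)=(1-o(1))\sqrt{\tau\rho}.\qquad∎$$
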